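# The Minimax Regret of Bandit Linear Optimization over Every Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shape of the decision set affects the regret of bandit optimization, but the optimal regret is known only for a few special sets. In this paper, we determine it, up to universal constant factors, for every convex body in $\mathbb R^d$. The result concerns bounded affine losses, adaptive adversaries, expected regret against a fixed comparator, and all horizons $T$ beyond a fixed polynomial in $d$. It shows that follow the regularized leader with a one-point estimator is always optimal for a suitable regularizer and sampling rule. For symmetric strongly convex sets, the answer reduces to $\widetilde\Theta(w\sqrt T)$, where $w$ is a Gaussian width of the set. We attain this rate with a projection-free algorithm that uses one linear optimization per round and no blocking. On $\ell_p$ balls with $1<p\le2$, the rate is $\widetilde\Theta(d^{3/2-1/p}\sqrt T)$.

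**Keywords:** Minimax Regret · Bandit Linear Optimization · Projection-Free · Strongly Convex Sets

## 1 Introduction

In bandit convex optimization (BCO), a learner picks a point $x_t$ from a convex set $\mathcal K\subset\mathbb R^d$ in each of $T$ rounds. It pays $f_t(x_t)$ and learns nothing else about the loss $f_t$. The best guarantee available on $\mathcal K$ is the minimax regret

$$R_T(\mathcal K)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \sup_{x\in\mathcal K}\ \mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(x)\big),$$

also called the minimax pseudo-regret [5]. Zhang et al. [28] studied what a projection-free learner gains from the shape of $\mathcal K$. They showed that strong convexity permits $O(T^{3/4})$ regret with one linear optimization per round and without blocking.

Their work raises two questions. How does the optimal regret depend on the set? And can a projection-free learner attain it on a given strongly convex set? Both questions arise already for affine losses, where the set is the only source of curvature. In that case, the coefficient of $\sqrt T$ ranges from $\sqrt d$ on the simplex to $d$ on the cube. The general upper and lower bounds of [9] can differ by a factor of about $\sqrt d$, which is this entire range.

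In this paper, we answer both questions for affine losses.

- **Every convex body.** We define a geometric quantity $\mathcal C_T(\mathcal K)$ and prove $R_T(\mathcal K)=\Theta(\mathcal C_T(\mathcal K))$ with universal constants (Theorem 1). This quantity is the usual second-order bound for bandit follow the regularized leader (FTRL), minimized over regularizers and sampling rules.
- **Symmetric strongly convex bodies.** Up to logarithmic factors and the curvature constant, the regret is a Gaussian width times $\sqrt T$. One linear optimization per round suffices to attain it (Theorems 2 and 3).

The main difficulty is a lower bound valid for an arbitrary set. Our adversary moves the expected position of a hidden comparator in small random steps and forces regret during each step. If the minimax regret is small, the value of this game must therefore be strongly concave in that position. We turn this value function into a regularizer.

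## 2 Related Work

We discuss projection-free learning first, and then the dependence of bandit regret on the decision set.

### 2.1 Projection-Free Online Learning

With full information, online Frank-Wolfe has $O(T^{3/4})$ regret [13]. This dimension-free rate is optimal for one linear optimization per round [3,27]. On strongly convex sets, it improves to $O(T^{2/3})$ [26], and to $\widetilde O(\sqrt T)$ with two calls per round [19]. Zhang et al. [28] carried the method of [26] to bandit feedback.

Without the projection-free requirement, Bakhtiari et al. [4] obtain $\widetilde O(d^{3/2}\sqrt T)$ regret for general convex losses. Their bound is the same for all convex bodies.

### 2.2 Bandit Linear Optimization

Regret $O(d\sqrt{T\log T})$ is attainable on every set [6], and some sets require $\Omega(d\sqrt T)$ [8]. FTRL with a barrier gives an efficient algorithm [1]. When losses vanish at the origin, $\widetilde O(\sqrt{dT})$ is attainable on several curved sets [6,7,15,18]. Shamir [24] showed that shifting the Euclidean ball can destroy this improvement. We allow an unknown offset, as does the boundedness assumption of [28].

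For full information, Srebro et al. [25] proved that mirror descent is nearly optimal for general domains, by extracting a regularizer from a martingale inequality. Theorem 1 is a bandit counterpart. For partial feedback, Lattimore and György [17] relate mirror descent to upper bounds based on the information ratio. Foster et al. [9] give upper and lower bounds whose gap involves the logarithm of the number of decisions, which is of order $d\log T$ for a discretized body. Hanneke and Wang [12] characterize when sublinear regret is possible. These results do not give the dependence on $d$ for a given set.

We borrow several tools. Our lower bound trades exploration against Bayesian estimation error, as in [23], and uses the van Trees argument [11]. We glue local regularizers by Richberg's method [22]. Our projection-free algorithm combines Gaussian smoothing [2] with the radial potential of [6]. Designs that minimize a Gaussian width were used for stochastic pure exploration in [14].

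## 3 Main Results

We give the definitions, then the algorithms, and then their guarantees. All proofs appear in the supplementary material after the references.

### 3.1 Preliminaries

Throughout, $c,C$ and the constants in $O(\cdot)$ are positive and universal. We write $\operatorname{osc}\psi=\sup\psi-\inf\psi$ and $\|v\|_H^2=v^\top Hv$. The vector $g$ is standard Gaussian.

**Assumption 1.** *The set $\mathcal K$ is compact and convex with nonempty interior. Each $f_t:\mathcal K\to[-1,1]$ is affine, with gradient $\theta_t$. It may depend on $x_1,\dots,x_{t-1}$ and on the adversary's own randomness.*

**Definition 1.** *For $m\in\mathcal K$ and $\gamma\in(0,1]$, a $\gamma$-design at $m$ is a distribution of $a\in\mathcal K$ with $\mathbb Ea-m\in\gamma(\mathcal K-\mathcal K)$. Its matrix is $S=\mathbb E(a-m)(a-m)^\top$. These matrices form a compact convex set $\mathcal S_\gamma(m)$. A matrix $H\succ0$ is $\gamma$-good at $m$ if*

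$$\operatorname{tr}(H^{-1}S^{-1})\le1\quad\text{for some invertible }S\in\mathcal S_\gamma(m).$$

*Let $\Gamma_\gamma$ be the infimum of $\operatorname{osc}_{\mathcal K}\psi$ over $C^2$ functions whose Hessian is $\gamma$-good at every point of $\mathcal K$. Define*

$$\mathcal C_T(\mathcal K)=\inf_{0<\gamma\le1}\Big\{\gamma T+\frac{\Gamma_\gamma}{\gamma}\Big\}.$$

These quantities are affine invariants of $\mathcal K$, and $\Gamma_\gamma$ is nonincreasing in $\gamma$. The next definition concerns symmetric sets.

**Definition 2.** *Let $\mathcal K=-\mathcal K$ be the unit ball of a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. For $\alpha\in(0,1]$, it is $\alpha$-strongly convex if*

$$\|sx+(1-s)y\|\le1-\tfrac\alpha2s(1-s)\|x-y\|^2\quad\text{for all }x,y\in\mathcal K,\ s\in[0,1].$$

*Its width is $w(\mathcal K)=\min_S\mathbb E\|S^{-1/2}g\|_*$, where $S$ ranges over the invertible matrices $\mathbb Eaa^\top$ of distributions on $\mathcal K$.*

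This is the notion of strong convexity in [10,28], taken in the set's own norm. We also need a classical fact about designs.

**Lemma 1 (Kiefer and Wolfowitz [16]).** *Every compact set $\mathcal X$ spanning $\mathbb R^d$ supports a distribution whose second moment matrix $S$ satisfies $\|x\|_{S^{-1}}^2\le d$ on $\mathcal X$.*

Apply this to $\mathcal K-m$. Sampling from the resulting distribution with probability $\gamma$, and taking $m$ otherwise, gives a $\gamma$-design at $m$. We call it the *basic design*. Its matrix $S_0$ satisfies

$$\|x-m\|^2_{S_0^{-1}}\le d/\gamma\qquad(x\in\mathcal K).\tag{1}$$

### 3.2 Our Proposed Algorithms

Algorithm 1 applies to any set, translated so that it contains the origin in its interior. Its design is the equal mixture of the basic design and a design witnessing that the Hessian of $\psi$ at $m_t$ is good. The regularizer we construct is piecewise smooth. Where pieces meet, we use an average of their Hessians, specified in Section C.

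> **Algorithm 1. Bandit FTRL with Matched Designs**
>
> **Input:** $\gamma$ and a convex regularizer $\psi$. Set $L_0=0$.
>
> For $t=1,\dots,T$:
> 1. Compute $m_t=\operatorname{argmin}_{x\in(1-\gamma)\mathcal K}\{\psi(x)+\gamma\langle L_{t-1},x\rangle\}$.
> 2. Draw $a_t$ from the design at $m_t$, whose matrix is $S_t$, and draw a uniform sign $s_t$.
> 3. Play $x_t=a_t$ if $s_t=1$, and $x_t=m_t$ otherwise.
> 4. Set $\hat\theta_t=2s_tf_t(x_t)S_t^{-1}(a_t-m_t)$ and $L_t=L_{t-1}+\hat\theta_t$.

On a symmetric strongly convex set, one fixed design is enough. Let $\mu$ be a symmetric distribution on $\mathcal K$ with second moment matrix $S$. We require the first condition below, and define $W$ by the second:

$$\|x\|_{S^{-1}}^2\le2d\ \text{ on }\mathcal K,\qquad W^2=\mathbb E\|S^{-1/2}g\|_*^2.\tag{2}$$

To obtain such a $\mu$, mix a minimizer in Definition 2 equally with the distribution of Lemma 1, and symmetrize. This gives $W=O(w(\mathcal K))$, because the first two moments of a norm of a Gaussian vector are comparable. The distribution $\mu$ is chosen once, before play.

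> **Algorithm 2. Projection-Free Bandit Perturbed Leader**
>
> **Input:** $\mu$, $D=W\sqrt{T/\alpha}$ and $\beta=16\sqrt{T\log T}$. Set $L_0=0$.
>
> For $t=1,\dots,T$:
> 1. Draw a standard Gaussian $g_t$ and set $Y_t=L_{t-1}+\beta S^{-1/2}g_t$.
> 2. Compute $v_t=\operatorname{argmin}_{x\in\mathcal K}\langle Y_t,x\rangle$ and $\epsilon_t=D/(D+\min\{-\langle Y_t,v_t\rangle,T\})$.
> 3. With probability $1-\epsilon_t$, play $v_t$ and set $\hat\theta_t=0$. Otherwise, play $x_t\sim\mu$ and set $\hat\theta_t=f_t(x_t)S^{-1}x_t/\epsilon_t$.
> 4. Set $L_t=L_{t-1}+\hat\theta_t$.

### 3.3 Theoretical Guarantees

Two obstacles stand between $\mathcal C_T$ and the minimax regret.

- A learner need not use linear estimates or a fixed design, so the lower bound must cover arbitrary inference.
- The adversary needs many rounds for each step of the comparator. Its value function is therefore controlled only at a finite scale, whereas Definition 1 concerns Hessians.

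For an invertible matrix $\sigma$, we measure how hard a step of shape $\sigma$ is to observe by

$$\rho_\gamma(m,\sigma)=\min_{S\in\mathcal S_\gamma(m)}\|S^{-1/2}\sigma\|_{\rm nuc}=\min_{S\in\mathcal S_\gamma(m)}\operatorname{tr}\big[(\sigma^{-1}S\sigma^{-\top})^{-1/2}\big].$$

Here $\|\cdot\|_{\rm nuc}$ is the sum of singular values, and singular $S$ are given the value $+\infty$. This quantity is dual to goodness.

**Lemma 2.**

*(a) A matrix $H\succ0$ is $\gamma$-good at $m$ if and only if $\operatorname{tr}(\sigma^\top H\sigma)\ge\rho_\gamma(m,\sigma)^2$ for all invertible $\sigma$. In particular, averages of good matrices are good.*

*(b) If $m$ and $2x-m$ lie in $\mathcal K$, then $\rho_\gamma(x,\sigma)\le2\rho_\gamma(m,\sigma)$.*

*(c) Let $0\in\mathcal K$ and $\gamma\le1/2$. If a $C^2$ function $\psi$ has $\gamma$-good Hessians on $(1-\gamma)\mathcal K$, then $\Gamma_{2\gamma}\le16\operatorname{osc}_{(1-\gamma)\mathcal K}\psi$.*

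Let $Z\in\mathbb R^d$ have density proportional to $(d+6-\|z\|_2^2)_+^2$. The next lemma removes the first obstacle.

**Lemma 3.** *Let $m\in\operatorname{int}\mathcal K$ and $m+\sigma\operatorname{supp}Z\subseteq\mathcal K$. Suppose that $n\ge400d^2/\gamma$ and $\rho_\gamma(m,\sigma)\le\gamma\sqrt n$. There is an adversary that draws $Z$ in advance and ensures, against every learner,*

$$\mathbb E\sum_{t=1}^n\big(f_t(x_t)-f_t(m+\sigma Z)\big)\ge\frac{\rho_\gamma(m,\sigma)\sqrt n}{150}.$$

**Remark 1.** In each round, the adversary subtracts the learner's posterior mean of $Z$. What the learner has inferred about $Z$ then earns it nothing, while the comparator profits from the remaining uncertainty.

The following lemma removes the second obstacle.

**Lemma 4.** *Let $P=T^{1/110}\ge\max\{C,d,\log T\}$ and $1\le\gamma^2T\le P/8$. Put $n=\lceil400d^2/\gamma\rceil$ and $\tau=\gamma\sqrt n$. Suppose that $u$ is convex on $\operatorname{int}\mathcal K$, that $\operatorname{osc}u\le8\gamma^2T$, and that*

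$$\mathbb Eu(m+\sigma Z)-u(m)\ge\tau^2\tag{3}$$

*whenever $m+\sigma\operatorname{supp}Z\subset\operatorname{int}\mathcal K$ and $\rho_\gamma(m,\sigma)\ge\tau$. Then:*

*(i) $\Gamma_{2\gamma}=O(\gamma^2T)$;*

*(ii) for some choice of origin and regularizer, Algorithm 1 has expected regret $O(\gamma T)$.*

These lemmas lead to our main result.

**Theorem 1.** *Under Assumption 1, for every convex body $\mathcal K\subset\mathbb R^d$ and every $T\ge(2d)^C$,*

$$c\,\mathcal C_T(\mathcal K)\le R_T(\mathcal K)\le C\,\mathcal C_T(\mathcal K).$$

*The upper bound is attained by Algorithm 1 with a suitable regularizer.*

**Remark 2.** Neither the constants nor the threshold on $T$ depend on the shape of $\mathcal K$. The theorem also covers any compact action set with convex hull $\mathcal K$, including combinatorial sets. For the upper bound, replace each play by a random action with the same mean. The lower bound only becomes easier.

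**Remark 3.** The exponent in the threshold is large, and we have not optimized it. We do not claim that the optimal regularizer is efficiently computable for every set.

For strongly convex sets, both the rate and the algorithm are explicit.

**Theorem 2.** *Let $\mathcal K$ be symmetric and $\alpha$-strongly convex, let $\mu$ satisfy (2), and let $T\ge2$. Under Assumption 1, Algorithm 2 has expected regret $O(W\sqrt{T/\alpha}\,\log T)$ against every $x\in\mathcal K$.*

**Theorem 3.** *Every symmetric convex body satisfies $\Gamma_\gamma\ge c\,w(\mathcal K)^2/\log^2(2d)$ for all $\gamma$. Consequently, if it is $\alpha$-strongly convex and $T\ge(2d)^C$, then*

$$\frac{c\,w(\mathcal K)\sqrt T}{\log(2d)}\le R_T(\mathcal K)\le C\,w(\mathcal K)\sqrt{T/\alpha}\,\log T.$$

**Remark 4.** The lower bound applies to learners with unlimited computation. Thus, for constant $\alpha$, one linear optimization per round is optimal up to logarithmic factors on each individual set.

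## 4 An Example

We work out the guarantees for the sets used in the experiments of [28]. Let $\mathcal K$ be the unit $\ell_p$ ball with $1<p\le2$, and let $q=p/(p-1)$.

**Upper bound.** The set is $(p-1)$-strongly convex [10]. The uniform distribution on $\{\pm e_i\}$ has $S=I/d$ and satisfies (2), with $W=O(\sqrt q\,d^{1/2+1/q})$. Algorithm 2 then takes $O(d)$ operations per round.

**Lower bound.** Use Lemma 3 with $m=0$, $\gamma=1$, $n=T$ and $\sigma=7^{-1/2}d^{-1/p}I$. Since $\|Z\|_2\le\sqrt{7d}$, we have $\sigma Z\in\mathcal K$. Every design at the origin has $\operatorname{tr}S\le1$. Hence $\operatorname{tr}S^{-1/2}\ge d^{3/2}$, with equality at $S=I/d$, and $\rho_1(0,\sigma)=7^{-1/2}d^{3/2-1/p}$.

Therefore, already for $T\ge400d^2$,

$$\frac1{400}\,d^{3/2-1/p}\sqrt T\le R_T(\mathcal K)\le\frac C{p-1}\,d^{3/2-1/p}\sqrt T\log T.$$

For the value $p=1.5$ used in [28], the rate is $\widetilde\Theta(d^{5/6}\sqrt T)$. This is polynomially below the general $\widetilde O(d\sqrt T)$ bound [6], and polynomially above the rate for losses that vanish at the origin [7].

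## 5 Conclusion

We have characterized the minimax regret for bounded affine losses on every convex body, and shown that bandit FTRL attains it. On symmetric strongly convex sets, a Gaussian width gives the rate, and a projection-free algorithm achieves it. Our upper bounds hold in expectation, and our lower bounds use an adaptive adversary. We do not obtain a set-by-set characterization for high-probability regret, oblivious adversaries, or general convex losses.

## References

1. Abernethy, J., Hazan, E., Rakhlin, A.: Competing in the dark: an efficient algorithm for bandit linear optimization. In: COLT (2008)
2. Abernethy, J., Lee, C., Sinha, A., Tewari, A.: Online linear optimization via smoothing. In: COLT (2014)
3. Aggarwal, V.: Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254 (2026)
4. Bakhtiari, A., Jamieson, K., Lattimore, T., Ratliff, L.: Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531 (2026)
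5. Bubeck, S., Cesa-Bianchi, N.: Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Found. Trends Mach. Learn. **5** (2012)
6. Bubeck, S., Cesa-Bianchi, N., Kakade, S.M.: Towards minimax policies for online linear optimization with bandit feedback. In: COLT (2012)
7. Bubeck, S., Cohen, M., Li, Y.: Sparsity, variance and curvature in multi-armed bandits. In: ALT (2018)
8. Dani, V., Hayes, T.P., Kakade, S.M.: The price of bandit information for online optimization. In: NIPS (2007)
9. Foster, D.J., Rakhlin, A., Sekhari, A., Sridharan, K.: On the complexity of adversarial decision making. In: NeurIPS (2022)
10. Garber, D., Hazan, E.: Faster rates for the Frank-Wolfe method over strongly-convex sets. In: ICML (2015)
11. Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. Bernoulli **1** (1995)
12. Hanneke, S., Wang, K.: A complete characterization of learnability for adversarial noisy bandits. arXiv:2605.09200 (2026)
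13. Hazan, E., Kale, S.: Projection-free online learning. In: ICML (2012)
14. Katz-Samuels, J., Jain, L., Karnin, Z., Jamieson, K.: An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. In: NeurIPS (2020)
15. Kerdreux, T., Roux, C., d'Aspremont, A., Pokutta, S.: Linear bandits on uniformly convex sets. arXiv:2103.05907 (2021)
16. Kiefer, J., Wolfowitz, J.: The equivalence of two extremum problems. Canad. J. Math. **12** (1960)
17. Lattimore, T., György, A.: Mirror descent and the information ratio. In: COLT (2021)
18. Mayo, J.J.: Curvature-matched exploration: high-probability $\widetilde O(\sqrt{dT})$ regret for adversarial linear bandits on the Euclidean ball. arXiv:2611.37836 (2026)
19. Mhammedi, Z.: Exploiting the curvature of feasible sets for faster projection-free online learning. arXiv preprint (2022)
20. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)
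21. Pisier, G.: The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press (1989)
22. Richberg, R.: Stetige streng pseudokonvexe Funktionen. Math. Ann. **175** (1968)
23. Rusmevichientong, P., Tsitsiklis, J.N.: Linearly parameterized bandits. Math. Oper. Res. **35** (2010)
24. Shamir, O.: On the complexity of bandit linear optimization. In: COLT (2015)
25. Srebro, N., Sridharan, K., Tewari, A.: On the universality of online mirror descent. In: NIPS (2011)
26. Wan, Y., Zhang, L.: Projection-free online learning over strongly convex sets. In: AAAI (2021)
27. Weibel, J., Gaillard, P., Koolen, W., Taylor, A.: An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845 (2026)
28. Zhang, C., Wang, Y., Tian, P., Cheng, X., Wan, Y., Song, M.: Projection-free bandit convex optimization over strongly convex sets. In: PAKDD, pp. 118–129 (2024)

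## Supplementary Material

### A Proof of Lemma 2

**(a)** If $S$ witnesses that $H$ is good, then

$$\|S^{-1/2}\sigma\|_{\rm nuc}^2\le\|S^{-1/2}H^{-1/2}\|_F^2\,\|H^{1/2}\sigma\|_F^2\le\operatorname{tr}(\sigma^\top H\sigma)\tag{4}$$

for every matrix $\sigma$.

For the converse, choose coordinates with $H=I$. Let $S_*$ minimize $\operatorname{tr}S^{-1}$ over $\mathcal S_\gamma(m)$, with value $a$, and take $\sigma=S_*^{-1/2}$. The convex function $S\mapsto\operatorname{tr}[(\sigma^{-1}S\sigma^{-\top})^{-1/2}]$ has value $a$ and gradient $-S_*^{-2}/2$ at $S_*$. This gradient is half that of $\operatorname{tr}S^{-1}$, so $S_*$ minimizes both functions. Thus $\rho_\gamma(m,\sigma)=a$. The hypothesis gives $a\ge a^2$, and hence $a\le1$.

**(b)** Put $y=2x-m$. The map $a\mapsto(a+y)/2$ sends a $\gamma$-design at $m$ with matrix $S$ to a $\gamma$-design at $x$ with matrix $S/4$.

**(c)** Let $m\in\mathcal K$ and $x=(1-\gamma)m$. Take a $\gamma$-design at $x$ with matrix $S$, and mix it equally with the point mass at $x$. The mixture is a $2\gamma$-design at $m$. Its covariance, and hence its matrix at $m$, dominates $S/4$. Therefore $m\mapsto16\psi((1-\gamma)m)$ has $2\gamma$-good Hessians on $\mathcal K$. ∎

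### B Proof of Lemma 3

The density of $Z$ is $C^1$ and rotation invariant, and $\|Z\|_2^2/(d+6)$ has law $\mathrm{Beta}(d/2,3)$. Direct integration gives covariance $I$ and Fisher information matrix $\frac{2(d+4)}{d+6}I\preceq2I$.

Let $\xi_t$ be independent copies of the one-dimensional version of $Z/4$. They satisfy $|\xi_t|\le2/3$, and their Fisher information is $160/7\le24$.

**Choice of parameters.** Let $S_*$ minimize $\operatorname{tr}[(\sigma^{-1}(S+S_0)\sigma^{-\top})^{-1/2}]$ over $S\in\mathcal S_\gamma(m)$. Set

$$A=\sigma^{-1}(S_*+S_0)\sigma^{-\top},\qquad r=\operatorname{tr}A^{-1/2},\qquad B=A^{-1/2}/\sqrt n.$$

Write $\rho=\rho_\gamma(m,\sigma)$. Monotonicity gives $r\le\rho$, and $(S_*+S_0)/2\in\mathcal S_\gamma(m)$ gives $r\ge\rho/\sqrt2$.

Define $Q(x)=\|\sigma^{-1}(x-m)\|^2_{A^{-3/2}}/r$. First-order optimality of $S_*$ shows that every $\gamma$-design at $m$ satisfies

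$$\mathbb EQ(a)\le\operatorname{tr}(A^{-3/2}\sigma^{-1}S_*\sigma^{-\top})/r\le1.$$

We dualize the constraint on the mean of the design. Strong duality holds because the origin is interior to both $\mathcal K-m$ and $\mathcal K-\mathcal K$. It gives a vector $\lambda$ with

$$\max_{x\in\mathcal K}\{Q(x)-\langle\lambda,x-m\rangle\}+\gamma\max_{v\in\mathcal K-\mathcal K}\langle\lambda,v\rangle\le1.$$

Both terms are nonnegative. Thus, for all $x\in\mathcal K$,

$$\langle\lambda,x-m\rangle\ge Q(x)-1,\qquad|\langle\lambda,x-m\rangle|\le1/\gamma.\tag{5}$$

**The adversary.** Let $\hat Z_t$ be the posterior mean of $Z$ given the plays and observations before round $t$. By Bayes' rule, this function of the history does not depend on the learner's strategy. With $h(x)=B\sigma^{-1}(x-m)$, define recursively

$$f_t(x)=\frac r{100\sqrt n}\langle\lambda,x-m\rangle-\langle Z-\hat Z_t,h(x)\rangle+\xi_t.$$

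The first term has absolute value at most $1/100$. By (1), $\|h(x)\|_2^2\le d/(\gamma n)$. Hence the second term has absolute value at most $2\sqrt7\,d/\sqrt{\gamma n}\le0.27$. Therefore $|f_t|\le1$.

**The learner's loss.** Put $\bar Q=\frac1n\sum_t\mathbb EQ(x_t)$. Given the history, $x_t$ is independent of $Z$. So (5) gives

$$\mathbb E\sum_tf_t(x_t)\ge r\sqrt n\,(\bar Q-1)/100.\tag{6}$$

**The comparator's loss.** We have $\mathbb Ef_t(m+\sigma Z)=-\mathbb E\|Z-\hat Z_t\|_B^2$.

Given the learner's random seed, the joint density of $Z$ and the first $t-1$ observations is $C^1$ and compactly supported in $z$. Let $J$ be the gradient of its logarithm in $z$. This is the score of $Z$ plus the sum, over $s<t$, of $h(x_s)$ times the score of $\xi_s$. These terms are martingale differences, and $\|h(x)\|_B^2=rQ(x)/n^{3/2}$. Hence

$$\mathbb E\|J\|_B^2\le2\operatorname{tr}B+24\sum_{s<t}\mathbb E\|h(x_s)\|_B^2\le\frac r{\sqrt n}(2+24\bar Q).$$

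Integration by parts in $z$ gives $\mathbb E[(Z-\hat Z_t)^\top BJ]=-\operatorname{tr}B=-r/\sqrt n$. By Cauchy-Schwarz,

$$\mathbb E\|Z-\hat Z_t\|_B^2\ge\frac r{\sqrt n\,(2+24\bar Q)}.$$

Together with (6), this bounds the regret below by

$$r\sqrt n\Big(\frac{\bar Q-1}{100}+\frac1{2+24\bar Q}\Big)\ge\frac{r\sqrt n}{100}\ge\frac{\rho\sqrt n}{150}.$$

The first inequality follows by considering $0\le\bar Q\le2$ and $\bar Q>2$ separately. ∎

### C Proof of Lemma 4

We use the universal barrier $b$ of $\mathcal K$ [20]. Translate and normalize so that $\min b=b(0)=0$, and write $|v|_z=\|v\|_{\nabla^2b(z)}$. The barrier has the following properties.

- The ellipsoid $\{x:|x-z|_z\le1\}$ lies in $\mathcal K$.
- $|D^3b(z)[v,v,v]|\le2|v|_z^3$.
- If $s=|x-z|_z<1$, then $(1-s)^2\nabla^2b(z)\preceq\nabla^2b(x)\preceq(1-s)^{-2}\nabla^2b(z)$.
- $b\le Cd\log(1/\eta)$ on $(1-\eta)\mathcal K$.

The hypotheses give $\operatorname{osc}u\le P$, $\gamma\le P^{-54}$ and $\tau^2\le401P^{-52}$. Put $\kappa=P^{-2}$. We use throughout that $P$ exceeds a large universal constant.

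**Step 1: local regularizers.** Fix $z\in\operatorname{int}\mathcal K$ and use coordinates in which $\nabla^2b(z)=I$. Let $u_z$ be $u$ convolved three times with the uniform distribution on the ball of radius $P^{-4}/3$.

By convexity, $u$ is $2P$-Lipschitz within distance $1/2$ of $z$. A directional derivative of the uniform distribution on a ball of radius $a$ has total variation at most $d/a$. Therefore, within distance $1/4$ of $z$, we have $|u_z-u|\le2P^{-3}$, and $\nabla^2u_z$ is $27P^{16}$-Lipschitz. On this ball, define

$$\psi_z(x)=2u_z(x)+\kappa\big(6b(x)-|x-z|_z^2\big).$$

Its Hessian dominates $2\nabla^2u_z+\kappa I\succeq\kappa I$ and is $P^{17}$-Lipschitz.

We claim that $\nabla^2\psi_z(x)$ is $\gamma$-good at $x$ whenever $|x-z|_z\le1/8$. By Lemma 2(a) and homogeneity, it suffices to show

$$\operatorname{tr}(\sigma^\top\nabla^2\psi_z(x)\sigma)\ge4\tau^2\quad\text{when }\rho_\gamma(x,\sigma)=2\tau.$$

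If $\|\sigma\|_F>P^{-20}$, the left side is at least $P^{-42}\ge4\tau^2$.

Otherwise, Lemma 2(b) gives $\rho_\gamma(x',\sigma)\ge\tau$ at every $x'$ within distance $P^{-4}$ of $x$. All points $x'+\sigma Z$ lie within distance $1/4$ of $z$. Averaging (3) over $x'$ and expanding to second order gives

$$\tau^2\le\mathbb Eu_z(x+\sigma Z)-u_z(x)\le\tfrac12\operatorname{tr}(\sigma^\top\nabla^2u_z(x)\sigma)+\tfrac{27}6P^{16}\sqrt{7d}\,P^{-20}\|\sigma\|_F^2.$$

The last term is at most $\kappa\|\sigma\|_F^2/4$, which proves the claim.

**Step 2: gluing.** Let $\Omega=(1-\gamma/2)\operatorname{int}\mathcal K$. Choose finitely many centers so that every $x\in\Omega$ satisfies $|x-z|_z\le1/16$ for some center $z$. Define

$$\psi(x)=\max\{\psi_z(x):z\text{ is a center and }|x-z|_z\le1/4\}.$$

Each $\psi_z(x)$ is within $4P^{-3}$ of $2u(x)+6\kappa b(x)-\kappa|x-z|_z^2$. Call a piece *active* at $x$ if it attains the maximum. An active piece must satisfy

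$$|x-z|_z^2\le1/256+8/P\le1/64.$$

Thus $\psi$ is locally a maximum of finitely many $C^2$ convex functions, so it is convex on $\Omega$. By Step 1, all active pieces have good Hessians. Also,

$$\operatorname{osc}\psi\le2\operatorname{osc}u+O(\kappa d\log T)+1=O(\gamma^2T).$$

**Step 3: proof of (i).** The distributional Hessian of the convex function $\psi$ dominates its almost-everywhere Hessian. The latter dominates the Hessian of any active piece.

Let $\tilde\psi$ be a mollification of $\psi$ at a sufficiently small scale. By Lemma 2(a,b),

$$\operatorname{tr}(\sigma^\top\nabla^2\tilde\psi(x)\sigma)\ge\rho_\gamma(x,\sigma)^2/4$$

for all $x\in(1-\gamma)\mathcal K$ and all invertible $\sigma$. So $4\tilde\psi$ has good Hessians there, and Lemma 2(c) proves (i).

**Step 4: proof of (ii).** Run Algorithm 1 with $\psi$, and put $F_t=\psi+\gamma\langle L_{t-1},\cdot\rangle$.

The subdifferential of $\psi$ is the convex hull of the gradients of its active pieces. Hence some average $\bar\psi$ of the pieces active at $m_t$ satisfies

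$$\langle\nabla\bar\psi(m_t)+\gamma L_{t-1},x-m_t\rangle\ge0\quad\text{on }(1-\gamma)\mathcal K.$$

The matrix $H=\nabla^2\bar\psi(m_t)$ is good at $m_t$. This is the matrix the algorithm uses to choose its design.

For every active center $z$, the barrier's Hessian comparison gives $H\succeq\kappa\nabla^2b(z)/4$. Thus $\|x-m_t\|_H\le P^{-22}$ implies $|x-m_t|_z\le2P^{-21}$. By Step 1, each active piece retains at least half of its Hessian over this distance. Since $\psi\ge\bar\psi$ there, feasible $x$ satisfy

$$F_t(x)-F_t(m_t)\ge\tfrac14\min\big\{\|x-m_t\|_H^2,\ P^{-22}\|x-m_t\|_H\big\}.\tag{7}$$

For more distant $x$, inequality (7) follows by convexity.

The mixed design has $\operatorname{tr}(H^{-1}S_t^{-1})\le2$ and $\|a_t-m_t\|_{S_t^{-1}}^2\le2d/\gamma$. Conditionally on the past and on $f_t$, it follows that

$$\mathbb E\hat\theta_t=\theta_t,\qquad\mathbb E\|\hat\theta_t\|_{H^{-1}}^2\le8,\qquad\gamma\|\hat\theta_t\|_{H^{-1}}\le4\sqrt{d\gamma}\le P^{-22}/4.$$

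By (7), $F_{t+1}(m_t)-\min F_{t+1}\le\gamma^2\|\hat\theta_t\|_{H^{-1}}^2$. Telescoping gives, for every $x\in\mathcal K$,

$$\mathbb E\sum_t\langle\theta_t,m_t-(1-\gamma)x\rangle\le\operatorname{osc}\psi/\gamma+8\gamma T.$$

Finally, $|\langle\theta_t,v\rangle|\le2$ on $\mathcal K-\mathcal K$. Replacing $m_t$ by $x_t$ costs at most $\gamma T$ in expectation. Replacing $(1-\gamma)x$ by $x$ costs at most $2\gamma T$. ∎

### D Proof of Theorem 1

**Preliminary bounds.** Let $\ell$ be an affine map of $\mathcal K$ onto $[-1,1]$. Losses $\pm\ell$ with independent uniform signs give $R_T\ge\sqrt{T/2}$.

A good matrix satisfies $H\succeq S^{-1}$, where $\nabla\ell^\top S\nabla\ell\le4$. Consider a segment joining a minimizer and a maximizer of $\ell$, parametrized by $\ell$. Along it, any function with good Hessians has second derivative at least $1/4$. Hence $\Gamma_\gamma\ge1/8$ and $\mathcal C_T\ge\sqrt{T/2}$.

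In the other direction, sample uniformly from the endpoints of the axes of the barrier ellipsoid at $x$. This design has matrix $\nabla^2b(x)^{-1}/d$, so $d^2b$ has good Hessians. Lemma 2(c) then gives $\mathcal C_T=O(\sqrt{d^3T\log T})$.

For $T\ge(2d)^C$ with $C$ large, every $\gamma$ with $1\le\gamma^2T=O(d^3\log T)$ meets the numerical conditions of Lemma 4. It also has $n\le T$.

**Upper bound.** Set $\gamma=2\mathcal C_T/T$, which lies in this range. Choose $\gamma_0$ with $\gamma_0T+\Gamma_{\gamma_0}/\gamma_0<\gamma T$. Then $\gamma_0<\gamma$ and $\Gamma_\gamma\le\Gamma_{\gamma_0}<\gamma^2T$. So some $\psi_0$ has $\gamma$-good Hessians and oscillation at most $\gamma^2T$.

Suppose that $m+\sigma\operatorname{supp}Z\subset\operatorname{int}\mathcal K$. This ellipsoid is symmetric about $m$. By Lemma 2(a,b), the function $z\mapsto\psi_0(m+\sigma z)$ has Laplacian at least $\rho_\gamma(m,\sigma)^2/4$ on $\operatorname{supp}Z$.

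Since $Z$ is rotation invariant and $\mathbb E\|Z\|_2^2=d$, the mean value inequality gives

$$\mathbb E\psi_0(m+\sigma Z)-\psi_0(m)\ge\rho_\gamma(m,\sigma)^2/8.$$

Thus $u=8\psi_0$ satisfies the hypotheses of Lemma 4. Part (ii) gives $R_T=O(\gamma T)=O(\mathcal C_T)$.

**Lower bound.** Now set $\gamma=600R_T/T$. By the upper bound, this also lies in the required range. Take $n$ and $\tau$ from Lemma 4 and put $N=\lfloor T/n\rfloor$, so that $nN\ge T/2$.

A *prior* draws, before play, both a comparator $x^*\in\mathcal K$ and an adversary strategy. For $m\in\operatorname{int}\mathcal K$ and $0\le k\le N$, define

$$V_k(m)=\sup_{\text{priors with }\mathbb Ex^*=m}\ \inf_{\text{learner}}\ \mathbb E\sum_{t=1}^{kn}\big(f_t(x_t)-f_t(x^*)\big).$$

Zero losses show that $V_k\ge0$. Padding with zero losses and conditioning on the draw show that $V_k\le R_T$. Mixing priors shows that $V_k$ is concave, and hence continuous.

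Suppose that $m+\sigma\operatorname{supp}Z\subset\operatorname{int}\mathcal K$ and $\rho_\gamma(m,\sigma)=\tau$. Run the adversary of Lemma 3 for $n$ rounds. Then continue with a nearly optimal prior for $V_k(m+\sigma Z)$, drawn in advance with fresh randomness.

Given $Z$ and the first $n$ rounds, the comparator has mean $m+\sigma Z$. Since losses are affine, Lemma 3 applies to this comparator. Under the same conditioning, the learner's remaining play is a strategy for the continuation game. Therefore

$$V_{k+1}(m)\ge\gamma n/150+\mathbb EV_k(m+\sigma Z).\tag{8}$$

No measurable selection is needed here. We may round $m+\sigma Z$ without bias to a fine finite grid and choose priors only at grid points. By continuity, the loss from rounding is arbitrarily small.

Let $U=\sum_{k=0}^{N-1}V_k$. Sum (8) over $k$, using $V_0=0$ and $V_N\le R_T\le\gamma nN/300$. This gives

$$U(m)-\mathbb EU(m+\sigma Z)\ge\gamma nN/300.$$

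Hence $u=-300\gamma U/N$ is convex, has oscillation at most $300\gamma R_T=\gamma^2T/2$, and satisfies (3) when $\rho_\gamma(m,\sigma)=\tau$.

By convexity, $s\mapsto\mathbb Eu(m+s\sigma Z)$ is nondecreasing for $s\ge0$. So (3) also holds when $\rho_\gamma(m,\sigma)>\tau$. Lemma 4(i) now yields

$$\mathcal C_T\le2\gamma T+\frac{\Gamma_{2\gamma}}{2\gamma}=O(\gamma T)=O(R_T).\qquad∎$$

### E Proof of Theorem 2

Choose coordinates with $S=I$. Then $\|v\|_2\le\|v\|_*\le\sqrt{2d}\|v\|_2$, so $W^2\ge d$. We may assume $D\le T$, since otherwise the trivial bound $2T$ suffices. Define

$$\varphi(r)=\int_0^r\frac{\min\{s,T\}}{D+\min\{s,T\}}\,ds,\qquad F(L)=\varphi(\|L\|_*),\qquad\Phi(L)=\mathbb EF(L+\beta g).$$

Both $F$ and $\Phi$ are convex. Conditionally on the past and on $f_t$, symmetry of $\mu$ gives

$$\mathbb Ex_t=-\nabla\Phi(L_{t-1}),\qquad\mathbb E\hat\theta_t=\theta_t,\qquad\mathbb E\hat\theta_t\hat\theta_t^\top\preceq\frac{D+\|L_{t-1}\|_*+\beta W}D\,I.\tag{9}$$

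Also, $\|\hat\theta_t\|_2\le2\sqrt{2d}\,T/D\le\sqrt{8T}$.

**Curvature.** Let $v,v'$ maximize $\langle L,\cdot\rangle$ and $\langle L',\cdot\rangle$ on $\mathcal K$. Strong convexity at their midpoint gives $\langle L,v-v'\rangle\ge\frac\alpha4\|L\|_*\|v-v'\|^2$. Adding the corresponding inequality for $L'$ shows that

$$\|v-v'\|\le\frac{4\|L-L'\|_*}{\alpha(\|L\|_*+\|L'\|_*)}.$$

We have $\nabla F(L)=\varphi'(\|L\|_*)v$. Moreover, $\varphi'(r)\le r/(D+r)$ and $|\varphi'(r)-\varphi'(r')|\le|r-r'|/(D+r)$. Hence

$$\|\nabla F(L)-\nabla F(L')\|\le\frac{5\|L-L'\|_*}{\alpha(D+\|L\|_*)}.$$

In particular, $\nabla^2F\preceq\frac{10d}{\alpha D}I$ almost everywhere. Gaussian integration by parts gives

$$\operatorname{tr}\nabla^2\Phi(L)=\frac1\beta\,\mathbb E\langle\nabla F(L+\beta g)-\nabla F(L),g\rangle\le\frac{5W^2}{\alpha(D+\|L\|_*)}.\tag{10}$$

**Stability.** For $s\in[0,1]$, put $y=s\hat\theta_t/\beta$, so that $\|y\|_2^2\le1/(32\log T)$. The density ratio of $N(y,I)$ to $N(0,I)$ is at most $e$ on $\{g:\langle y,g\rangle\le1\}$. The complement has probability at most $T^{-4}$ under $N(y,I)$. Therefore

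$$\nabla^2\Phi(L_{t-1}+s\hat\theta_t)\preceq e\,\nabla^2\Phi(L_{t-1})+\frac{10d}{\alpha DT^4}I.$$

Taylor's formula, together with (9) and (10), now gives

$$\mathbb E[\Phi(L_t)-\Phi(L_{t-1})]\le-\mathbb E\langle\theta_t,x_t\rangle+\frac{CW^2}{\alpha D}\Big(1+\frac{\beta W}D\Big).$$

**Summation.** We have $\Phi(0)\le\beta W$. For every $x\in\mathcal K$,

$$\Phi(L_T)\ge F(L_T)\ge-(1-D/T)\langle L_T,x\rangle-D\log(1+T/D).$$

Since $\mathbb EL_T=\mathbb E\sum_t\theta_t$ and $|\langle\theta_t,x\rangle|\le1$, the expected regret is at most

$$\beta W+D+D\log(1+T/D)+\frac{CTW^2}{\alpha D}\Big(1+\frac{\beta W}D\Big)=O\big(W\sqrt{T/\alpha}\,\log T\big).\qquad∎$$

### F Proof of Theorem 3

Write $w=w(\mathcal K)$, and choose coordinates in which the minimum in Definition 2 is attained at $S=I$. Let $v(g)\in\mathcal K$ be the gradient of $\|\cdot\|_*$ at $g$, which exists almost surely. Put $\sigma=\mathbb E[v(g)g^\top]$.

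The matrix $\sigma$ is the Hessian at zero of the Gaussian smoothing of $\|\cdot\|_*$. It is therefore symmetric and positive semidefinite, and $\operatorname{tr}\sigma=w$.

The derivative of $\mathbb E\|S^{-1/2}g\|_*$ at $I$ in direction $\Delta$ is $-\operatorname{tr}(\sigma\Delta)/2$. Optimality thus gives $\operatorname{tr}(\sigma S)\le w$ for every second moment matrix of a distribution on $\mathcal K$.

Since $\mathcal K-m\subseteq2\mathcal K$, every $S\in\mathcal S_\gamma(m)$ satisfies $\operatorname{tr}(\sigma S)\le4w$. For invertible $S$, Jensen's inequality in an eigenbasis of $S$ gives

$$\|S^{-1/2}\sigma\|_{\rm nuc}\ge\operatorname{tr}(\sigma S^{-1/2})\ge\frac{w^{3/2}}{\sqrt{\operatorname{tr}(\sigma S)}}\ge\frac w2.$$

By (4), any $\psi$ with good Hessians satisfies $\operatorname{tr}(\sigma^\top\nabla^2\psi\,\sigma)\ge w^2/4$ throughout $\mathcal K$.

We use Pisier's inequality [21, Chapter 2]. It states that, for a function $v$ with values in a $d$-dimensional normed space, the linear part $g\mapsto\mathbb E[v(g')g'^\top]g$ has Gaussian $L^2$ norm at most $C\log(2d)$ times that of $v$. In our case, $\mathbb E\|\sigma g\|^2\le C\log^2(2d)$.

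Let $B_s$ be standard Brownian motion. By Doob's inequality, $\sigma B_s$ stays inside $\mathcal K$ until time $s_0=c/\log^2(2d)$ with probability at least $1/2$. Stop it at $s_0$ or at its exit time, whichever comes first. Itô's formula gives

$$\operatorname{osc}\psi\ge\frac12\cdot\frac{w^2}4\cdot\frac{s_0}2.$$

This proves the b
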